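# Model Predictive Control for Tracking All Admissible Quasi-Periodic References: When a Finite Quadratic Program Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article considers a controllable linear system under bounded polytopic constraints, with bounded references generated by an undamped linear exosystem. A reference is admissible if its steady state, given by a fixed solution of the regulator equations, satisfies the constraints, possibly with no margin. For non-periodic exosystems these references generally do not form a polyhedron. We prove that a recursively feasible controller with a polyhedral feasible set can nevertheless track all of them if and only if each admissible steady state can be steered asymptotically to a periodic trajectory. In that case, a quadratic program of fixed size tracks every admissible reference exponentially from every interior state of its feasible set, and it stays feasible under arbitrary switches. The condition always holds if the exosystem has no periodic mode. For a given plant and a given period of the periodic modes, it holds whenever the other modes avoid finitely many frequencies. A third-order example shows that it can fail at such a frequency.

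## I. Introduction

Model predictive control (MPC) for tracking has two tasks. It should remain feasible when the reference changes abruptly, and it should remove the tracking error whenever the constraints allow. The usual solution adds an artificial reference to the decision variables and confines it to an invariant set of admissible references [2], [3]. For constant and periodic references this set is a polyhedron, so the online problem is a quadratic program (QP), although its size grows with the period [4], [5].

Han, Hou, Zhang, Shi, and Zhao [1] extend this construction to every undamped linear exosystem and meet an obstacle. For non-periodic references, the maximal output admissible set [6] is not finitely determined. They therefore use an inner approximation built from an ellipsoid, which can exclude a large part of the admissible references (Section V).

Other methods also give up part of the admissible set. Harmonic MPC [7] treats one frequency, using second-order cones and a positive margin. Internal-model MPC [8] uses strictly admissible artificial references. MPC without terminal conditions [9] assumes that the steady state lies in the interior of the constraints. In invariant set theory, polytopes approximate the maximal control invariant set within any factor below one [10]–[12], with a complexity that depends on the factor. Such polytopes also serve as tracking domains for asymptotically constant references [13].

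To our knowledge, it has remained open whether this loss is the price of using finitely many linear constraints. We answer this question for controllable plants with bounded polytopic constraints and a fixed solution of the regulator equations. The contributions are as follows.

- **A necessary and sufficient condition (Theorem 3).** A recursively feasible controller with a polyhedral feasible set can track all admissible references if and only if each admissible steady state can be steered asymptotically to a periodic trajectory. This pointwise condition produces one control invariant polytope containing all admissible steady states, even if neither the admissible set nor the maximal control invariant set is a polyhedron.
- **Controllers (Theorems 1 and 2).** Given this polytope, a QP of fixed size tracks every admissible reference, from every interior state, at a rate independent of the exosystem. If the periodic admissible steady states can be steered to the origin, a standard tracking QP with a long enough horizon also suffices.
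- **Sufficient conditions and size (Theorem 4).** For a given plant and a given period of the periodic modes, the condition can fail only at finitely many frequencies. If the exosystem has no eigenvalue that is a root of unity of low order, we bound the size of the first QP explicitly. For a fixed plant and number of modes, the bound is logarithmic in the inverse distance to those roots.

Section II states the problem. Section III designs the controllers from a polytope with the required property. Section IV determines when this polytope exists. Section V gives two examples, and Section VI concludes.

**Notation:** Stacked vectors are written $(x,u)$, the transpose of $H$ is $H'$, and $\|z\|_Q^2=z'Qz$. Row $i$ of $H$ is $H_i$, and $H_I$ collects the rows indexed by $I$. Polytopes are bounded and may have empty interior. Convex and affine hulls are $\operatorname{conv}$ and $\operatorname{aff}$. Sums of sets are Minkowski sums. The planar rotation by $\omega$ is $R(\omega)$.

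## II. Problem Formulation and Preliminaries

The plant, its constraints, and the exosystem are

$$x(t+1)=Ax(t)+Bu(t), \tag{1}$$

$$z(t)=(x(t),u(t))\in\mathcal Z=\{z\mid Hz\le \mathbf 1\}, \tag{2}$$

$$r(t+1)=Sr(t), \tag{3}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $r\in\mathbb R^q$, and $H$ has $h$ rows. A step at which (3) fails is a *switch*. The tracking error is $e=Cx-Q^er\in\mathbb R^p$. The following assumptions hold throughout.

**(A1)** $x(t)$ and $r(t)$ are available at time $t$.

**(A2)** $(A,B)$ is controllable.

**(A3)** $\mathcal Z$ is bounded.

**(A4)** $S$ is diagonalizable over $\mathbb C$, with all eigenvalues on the unit circle.

**(A5)** Matrices $\Pi,\Gamma$ with $A\Pi+B\Gamma=\Pi S$ and $C\Pi=Q^e$ exist and are fixed.

Write $E=[I\ \ 0]$, $F=[A\ \ B]$, $Mr=(\Pi r,\Gamma r)$, and $\tilde x=x-\Pi r$, so that $e=C\tilde x$. The slack of constraint $i$ is $s_i(z)=1-H_iz$.

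A *trajectory* is a sequence with $Ez(t+1)=Fz(t)$. It is *admissible* if it stays in $\mathcal Z$, and it is an *equilibrium* if it is constant. To *steer* a state always means to move it along an admissible trajectory. The set of admissible references is

$$\mathcal R=\{r\mid MS^tr\in\mathcal Z\ \text{ for all } t\ge0\}. \tag{4}$$

**Remark 1:** Suppose that $m=p$ and that the plant has no invariant zero on the unit circle. If an admissible trajectory has $e\to0$, then every limit of time shifts of $z-Mr$ is a bounded two-sided solution of the zero dynamics, and hence vanishes. Thus $z-Mr\to0$, which forces $r\in\mathcal R$. For such plants, no controller of any kind tracks a reference outside $\mathcal R$. For $m>p$, the set $\mathcal R$ depends on the choice made in (A5).

**Definition 1:** Consider a time-invariant controller with a finite-dimensional internal state $\chi$, defined on a set $\mathcal D$ of triples $(x,r,\chi)$. It is *polyhedral* if it satisfies (2) on $\mathcal D$, the closed loop with (1) and (3) leaves $\mathcal D$ invariant, and the projection of $\mathcal D$ onto $x$ has a polytope as its closure. It is *lossless* if, for each $r\in\mathcal R$, some initial triple $(x,r,\chi)\in\mathcal D$ gives $\tilde x(t)\to0$.

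Every recursively feasible MPC that enforces (2) through finitely many constraints, jointly affine in its decision variables and $(x,r,\chi)$, is polyhedral, whatever its cost. Our objective is to decide when a lossless polyhedral controller exists and to design one.

### A. Invariant Polytopes

Let $\operatorname{Pre}(\mathcal X)$ be the set of states that can be steered into $\mathcal X$ in one step. Let $\mathfrak X$ be the family of nonempty control invariant polytopes, that is, those with $\mathcal X\subseteq\operatorname{Pre}(\mathcal X)$. It contains the sets $\mathcal X_N=\operatorname{Pre}^N(\{0\})$. The next facts are standard [14].

**Lemma 1:**

(i) The convex hull of finitely many members of $\mathfrak X$ is a member.

(ii) If $\mathcal X\in\mathfrak X$, then $\operatorname{Pre}(\mathcal X)\in\mathfrak X$.

(iii) If each vertex of a polytope $\mathcal Y$ can be steered into $\mathcal Y$ in a positive number of steps, then $\mathcal Y$ lies in a member of $\mathfrak X$.

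*Proof:* Part (i) follows from linearity. For (ii), $\operatorname{Pre}(\mathcal X)$ is a projection of a polytope and contains $\mathcal X$. For (iii), take the convex hull of all states visited by the finitely many steering trajectories. ∎

The *$k$-step lifting* treats $k$ consecutive inputs as one input, imposes (2) at all $k$ steps, and replaces $S$ by $S^k$. It satisfies (A2)–(A5) with the same $\Pi$ and $\mathcal R$, and we keep the same symbols for it. By Lemma 1(iii), each control invariant polytope of a lifting lies in one of the original system.

### B. Orbits of the Exosystem

By (A4), the closure $G$ of $\{S^t\mid t\ge0\}$ is a compact abelian group, and $G\mathcal R=\mathcal R$. Lifting by the number of components of $G$ makes $G$ a connected torus. Further liftings leave this torus unchanged.

For a given $r$, let $\mathcal O=Gr$, with the probability measure induced by Haar measure. Its barycenter $\alpha$ is the component of $r$ for the eigenvalue $1$. We use three classical facts.

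**(F1)** An affine function that is nonnegative on $\mathcal O$ and zero at $\alpha$ vanishes on $\mathcal O$. Hence $\alpha$ is in the relative interior of $\operatorname{conv}\mathcal O$.

**(F2)** Every forward orbit in $\mathcal O$ is dense. By compactness, all such orbits enter a given nonempty open subset of $\mathcal O$ within a common number of steps.

**(F3)** If $G$ is connected, an affine function that is not identically zero on $\mathcal O$ vanishes only on a null set, since it is analytic on $G$.

## III. MPC Controller for Tracking

This section states the property required of the invariant set and derives two controllers from it.

### A. Invariant Set and Interpolation

Choose $K$ so that $A_{\rm cl}=A+BK$ has spectral radius below $1/2$. Let $\Omega$ be the maximal output admissible set of $2A_{\rm cl}$ for the constraint $(\xi,K\xi)\in\mathcal Z$. By [6], $\Omega$ is a polytope with the origin in its interior, and $A_{\rm cl}\Omega\subseteq\frac12\Omega$. Choose $D\ge1$ with $\pm E\mathcal Z\subseteq D\Omega$, and set

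$$\eta=\frac1{6D+2},\qquad \rho=\frac{1+\eta}{1+2\eta}<1,\qquad d_{\mathcal Z}=\operatorname{diam}\mathcal Z .$$

These constants do not depend on $S$. The requirement on the invariant set is the following.

**(A6)** $\mathcal X\in\mathfrak X$ contains $\Pi\mathcal R$ and $\Omega$.

By Lemma 1(i), only the first inclusion is a restriction. Unlike the terminal set in [1], $\mathcal X$ need not be invariant under the exosystem or under a linear feedback.

In the manner of interpolating control [13], [15], we split the state into three parts. One follows the reference, one follows $K$, and one is merely kept in $\mathcal X$.

**Lemma 2:** Let $\mathcal X\in\mathfrak X$, $r\in\mathcal R$, and $x=a\Pi r+\xi+cw$, where $a,b,c\ge0$, $a+b+c=1$, $\xi\in b\Omega$, and $w\in\mathcal X$. Choose $v$ with $(w,v)\in\mathcal Z$ and $w^+=Aw+Bv\in\mathcal X$. Then $u=a\Gamma r+K\xi+cv$ satisfies (2), and

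$$Ax+Bu=a^+\Pi Sr+\xi^++c^+w^+,\qquad \xi^+\in b^+\Omega,$$

where $\delta=\min\{c,2\eta b\}$ and

$$a^+=a+\eta b,\qquad b^+=(1-\eta)b+\delta,\qquad c^+=c-\delta. \tag{5}$$

*Proof:* We have $(x,u)\in a\mathcal Z+b\mathcal Z+c\mathcal Z=\mathcal Z$. Moreover,

$$\xi^+=A_{\rm cl}\xi-\eta b\,\Pi Sr+\delta w^+\in\left(\tfrac12+3\eta D\right)b\,\Omega=(1-\eta)b\,\Omega\subseteq b^+\Omega .\qquad∎$$

### B. Proposed MPC Controller

The controller stores two scalars, $\underline b$ and $\nu$. At time $t$ it solves the convex problem $\mathbb{QP}_1$:

$$\min_{u,\xi,b,c}\ (b+c)^2-\nu(t)\,b \tag{6}$$

subject to

$$(x(t),u)\in\mathcal Z,\quad \xi\in b\Omega,\quad b\ge\underline b(t),\quad c\ge0,\quad b+c\le1, \tag{7a}$$

$$Ax(t)+Bu-\xi\in(1-b)\mathcal X, \tag{7b}$$

$$Ax(t)+Bu-\xi-(1-b-c)\Pi Sr(t)\in c\mathcal X. \tag{7c}$$

These constraints are linear in the decision variables. The vector $(1-b-c)Sr(t)$ acts as an artificial reference, but its admissibility is never tested. Using any minimizer, the controller applies $u$ and sets

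$$V(t)=\frac{(b+c)^2}{b},\qquad \nu(t+1)=\rho V(t),\qquad \underline b(t+1)=\frac b2 . \tag{8}$$

For $x\in\mathcal X$, let $\mu(x)=\max\{b\in[0,1]\mid x\in b\Omega+(1-b)\mathcal X\}$. This margin is positive exactly on the interior of $\mathcal X$.

**Theorem 1:** Let (A6) hold. Let $x(0)$ be interior to $\mathcal X$, with $0<\underline b(0)\le\mu(x(0))$ and $\nu(0)>0$. For every signal $r(\cdot)$:

(i) (constraint satisfaction) (2) holds at all times;

(ii) (recursive feasibility) $\mathbb{QP}_1$ is feasible and $\mu(x(t))\ge\underline b(t)>0$ at all times;

(iii) (exponential tracking) if $r(t_0)\in\mathcal R$ and (3) holds for $t\ge t_0$, then

$$\|\tilde x(t)\|\le\frac{2d_{\mathcal Z}}{\mu(x(t_0+1))}\,\rho^{\,t-t_0-2},\qquad t\ge t_0+2. \tag{9}$$

*Proof:* (i), (ii) Suppose $\mu=\mu(x(t))\ge\underline b(t)>0$. Write $x(t)=\xi_0+(1-\mu)w$ with $\xi_0\in\mu\Omega$ and $w\in\mathcal X$, and take $v$ as in Lemma 2. Then

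$$u=K\xi_0+(1-\mu)v,\qquad \xi=A_{\rm cl}\xi_0,\qquad b=\mu,\qquad c=1-\mu \tag{10}$$

is feasible for every $r(t)$. Any minimizer satisfies (2) and, by (7b), gives $\mu(x(t+1))\ge b\ge\underline b(t+1)>0$. Induction proves both claims.

(iii) Let $t>t_0$. By (7c) at time $t-1$, the state $x(t)$ has the form required by Lemma 2, with the previous optimal $b$ and $c$. The point produced by that lemma is feasible at time $t$. Indeed, $b^+\ge b/2$, and (7b) holds because $\Pi Sr(t)\in\mathcal X$.

Put $\theta=b+c$, so that $b^++c^+=\theta-\eta b$. If $c\ge2\eta b$, then $b^+=(1+\eta)b$, and

$$\frac{(b^++c^+)^2}{b^+}\le\frac{V(t-1)}{1+\eta}\le\rho V(t-1).$$

Otherwise $c^+=0$ and $b\ge\theta/(1+2\eta)$, so the same quotient equals $\theta-\eta b\le\rho\theta\le\rho V(t-1)$. In both cases this feasible point has nonpositive cost. Hence

$$V(t)\le\nu(t)=\rho V(t-1).$$

We also have $V(t)\le2/\mu$, where $\mu=\mu(x(t))$. This is clear if $\nu(t)\mu\le2$. Otherwise, comparison with (10) shows that the optimal $b$ at time $t$ satisfies $-\nu(t)b\le1-\nu(t)\mu<-\nu(t)\mu/2$. Thus $V(t)\le1/b<2/\mu$.

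Finally, (7c) gives $\|\tilde x(t+1)\|\le d_{\mathcal Z}(b+c)\le d_{\mathcal Z}V(t)$ for the minimizer at time $t$. These estimates prove (9). ∎

### C. Standard Tracking Cost

The memory in (8) keeps the state off faces of $\mathcal X$ that it could never leave. It is unnecessary under a stronger requirement.

**(A7)** (A6) holds with $\mathcal X=\mathcal X_{N_0}$ for some $N_0$.

For $Q\succ0$ and $x\in\mathcal X$, define $\mathbb{QP}_2$ by

$$J(x,r)=\min\sum_{k=0}^{N-1}\|z_k-MS^kr\|_Q^2 \tag{11}$$

over admissible trajectories with $Ez_0=x$ and $Fz_k\in\mathcal X$ for all $k$. The first input is applied. The constraints do not involve $r$, so (2) and recursive feasibility hold for every reference signal.

**Theorem 2:** Let (A7) hold. For every sufficiently large $N$ there are $c_0>0$ and $\varrho\in(0,1)$ such that, for all $x(0)\in\mathcal X$, all signals $r(\cdot)$, and all $r^\circ\in\mathcal R$,

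$$\|x(t)-\Pi S^tr^\circ\|\le c_0\varrho^t\|x(0)-\Pi r^\circ\|+c_0\sum_{k=0}^{t-1}\varrho^{t-1-k}\|r(k)-S^kr^\circ\|. \tag{12}$$

*Proof:* Let $x\in\mathcal X$, $r\in\mathcal R$, and $\epsilon=\|x-\Pi r\|$. By Hoffman's theorem [16], the solution set of a linear inequality system is Lipschitz in the right-hand side wherever it is nonempty. Hence some admissible $N_0$-step trajectory $z^1$ from $x$ keeps its states in $\mathcal X$, stays within $c_1\epsilon$ of $MS^kr$, and ends in $\Pi S^{N_0}r+c_1\epsilon\Omega$. The constant $c_1$ is independent of $x$ and $r$.

Let $z^0$ steer $x$ to the origin in $N_0$ steps, and put $b=\min\{1,c_1\epsilon\}$. The trajectory $(1-b)z^1+bz^0$ keeps its states in $\mathcal X$ and stays within $(1+d_{\mathcal Z})c_1\epsilon$ of $MS^kr$. It ends in $(1-b)\Pi S^{N_0}r+b\Omega$. Continue it by Lemma 2 with $c=0$. After $j$ further steps, the deviation is at most $d_{\mathcal Z}b(1-\eta)^j$. Thus there is $\gamma\ge1$, independent of $x$, $r$, and $N$, such that

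$$J(x,r)\le\gamma\|z-Mr\|_Q^2\quad\text{whenever } Ez=x. \tag{13}$$

We now use the argument of [17]. Let $\ell_0,\dots,\ell_{N-1}$ be the optimal stage costs. By (13), some $k\ge1$ has $\ell_k\le\gamma\ell_0/(N-1)$. Follow the optimal trajectory up to step $k$ and apply (13) there. For $N\ge2\gamma^2+1$, this gives

$$J(Fz_0,Sr)\le J(x,r)-\ell_0+\gamma\ell_k\le\Big(1-\frac1{2\gamma}\Big)J(x,r)=:\varrho^2J(x,r).$$

The minimizer of a strictly convex parametric QP is continuous and piecewise affine [18]. The control law and $\sqrt J$ are therefore Lipschitz on $\mathcal X\times\mathbb R^q$. It follows that $Y(t)=\sqrt{J(x(t),S^tr^\circ)}$ satisfies

$$Y(t+1)\le\varrho Y(t)+c_2\|r(t)-S^tr^\circ\|$$

for some $c_2$. By (13) and $Q\succ0$, $Y(t)$ is bounded above and below by positive multiples of $\|x(t)-\Pi S^tr^\circ\|$. This proves (12). ∎

## IV. Existence of the Invariant Polytope

We first characterize (A6) exactly. We then give conditions in terms of the periodic and non-periodic modes of $S$.

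### A. Necessary and Sufficient Condition

**Definition 2:** A reference $r\in\mathcal R$ is *stoppable* if some admissible trajectory from $\Pi r$ is asymptotically periodic, that is, converges in some lifting.

No rate, common period, or margin is assumed. We pass from this property to (A6) in three steps. Lemmas 3 and 4 treat a single orbit, and Lemma 5 combines all orbits.

For $r\in\mathcal R$, let $\mathcal C$ be the convex set of all $y\in\operatorname{aff}\mathcal O$ such that a convergent admissible trajectory starts at $\Pi y$. The first lemma says that an oscillation that can be stopped from every phase can be stopped with room to spare from some phase.

**Lemma 3:** Let $G$ be connected, and let every point of $\mathcal O$ be stoppable. In a suitable lifting, $\mathcal C$ contains a neighborhood in $\operatorname{aff}\mathcal O$ of some point of $\mathcal O$.

*Proof:* *Step 1: uniform convergence.* By the Jankov–von Neumann theorem [19], a Borel subset of a product of Polish spaces has a universally measurable projection and a universally measurable selection on it. Apply this, for each lifting, to the pairs $(\phi,z)$ where $\phi\in\mathcal O$ and $z$ is a convergent admissible trajectory from $\Pi\phi$.

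The countably many projections cover $\mathcal O$, so one has positive measure. Work in that lifting, with selection $\phi\mapsto z^\phi$. By Egorov's theorem, $z^\phi(t)$ converges uniformly for $\phi$ in a set $\mathcal U_0$ of positive measure. By Poincaré recurrence, almost every $\phi\in\mathcal U_0$ satisfies $S^{-\tau}\phi\in\mathcal U_0$ for infinitely many $\tau\ge1$.

*Step 2: a finite pattern of active constraints.* Fix such a $\phi$. For each such $\tau$, define the admissible trajectory

$$\zeta^\tau(t)=\begin{cases}MS^t\phi,&t<-\tau,\\ z^{S^{-\tau}\phi}(t+\tau),&t\ge-\tau.\end{cases}$$

By uniform convergence and compactness of $\mathcal Z$, there is an admissible equilibrium $\bar z_\phi$ such that $\sup_{t\ge0}\|\zeta^\tau(t)-\bar z_\phi\|\to0$ along a subsequence. Let $I_\infty=\{i\mid s_i(\bar z_\phi)=0\}$.

Affine subspaces of $\mathbb R^n$ are closed. Hence $E\bar z_\phi$ is an affine combination of the states $E\zeta^\tau(0)$, with $\tau$ in a finite set $\mathcal T$. Add to $\mathcal T$ one index for which $s_i(\zeta^\tau(t))\ge s_i(\bar z_\phi)/2$ for all $t\ge0$ and $i\notin I_\infty$. Put $T=\max\mathcal T$, and define two trajectories on $t\ge-T$, both starting at $\Pi S^{-T}\phi$.

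- $\zeta_\phi$ is the average of the $\zeta^\tau$ over $\tau\in\mathcal T$. It is admissible and convergent.
- $\hat\zeta_\phi$ equals the above affine combination of the $\zeta^\tau$ for $t<0$, and equals $\bar z_\phi$ for $t\ge0$. It is convergent but need not be admissible.

Define the pattern

$$\mathcal A=\{(i,t)\mid -T\le t<0,\ s_i(\zeta_\phi(t))=0\}\ \cup\ \{(i,t)\mid i\in I_\infty,\ t\ge0\}.$$

Outside $\mathcal A$, the slacks of $\zeta_\phi$ have a positive lower bound. On $\mathcal A$, the slacks of $\hat\zeta_\phi$ vanish. For $t<0$, this holds because an average of nonnegative slacks is zero only if each of them is zero.

*Step 3: comparison of phases.* There are only countably many pairs $(T,\mathcal A)$. Thus the phases in some non-null set $\mathcal U$ share one pair. By (F3), $\operatorname{aff}\mathcal U=\operatorname{aff}\mathcal O$.

For $\phi,\psi\in\mathcal U$, we have $H_i(\hat\zeta_\psi(t)-\hat\zeta_\phi(t))=0$ on $\mathcal A$. Therefore

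$$\zeta_\phi+\epsilon(\hat\zeta_\psi-\hat\zeta_\phi)$$

is admissible and convergent for all small $\epsilon$ of either sign. This shows that $S^{-T}\phi+\epsilon S^{-T}(\psi-\phi)\in\mathcal C$. For fixed $\phi$, the vectors $S^{-T}(\psi-\phi)$ span the direction space of $\operatorname{aff}\mathcal O$. By convexity, $\mathcal C$ contains a neighborhood of $S^{-T}\phi$ in $\operatorname{aff}\mathcal O$. ∎

The next lemma uses this room to replace an infinite convergent trajectory by finitely many vertices.

**Lemma 4:** Suppose that $\mathcal O\subseteq\mathcal C$. For $y\in\mathcal C$ and $0<\epsilon<1$, the state $\Pi(\epsilon\alpha+(1-\epsilon)y)$ lies in a member of $\mathfrak X$.

*Proof:* Let $\bar x=\Pi\alpha$, and let $\mathcal B$ be the set of states visited by convergent admissible trajectories from $\bar x$. Such trajectories can first wait at the equilibrium $M\alpha$. Hence each point of $\mathcal B$ can be reached at every sufficiently late time, and $\mathcal B$ is convex. Write $\operatorname{aff}\mathcal B=\bar x+\mathcal V$.

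Let $x_0(t)\to a_0$ be the states of a convergent admissible trajectory from $v_0=\Pi y$. We first show that they lie in $\bar x+\mathcal V$. By (F1), $\alpha=\delta y+(1-\delta)y_1$ for some $\delta\in(0,1)$ and $y_1\in\operatorname{conv}\mathcal O$. Since $S^ty_1\in\mathcal R\cap\mathcal C$ for all $t$,

$$\delta x_0(t)+(1-\delta)\Pi S^ty_1=\bar x+\delta\big(x_0(t)-\Pi S^ty\big)\in\mathcal B .$$

Thus $x_0(t)-\Pi S^ty\in\mathcal V$. Taking limits gives $a_0-\Pi gy\in\mathcal V$ for all $g\in G$, and averaging gives $a_0-\bar x\in\mathcal V$. Together these inclusions yield $x_0(t)\in\bar x+\mathcal V$.

Choose $v_1,\dots,v_k\in\mathcal B$ that affinely span $\bar x+\mathcal V$, and let $w\in\mathcal B$ be their average. For $j\ge1$, let $x_j(t)\to a_j$ be the states of a convergent admissible trajectory from $v_j$ that stays in $\mathcal B$. Set

$$\mathcal W=\operatorname{conv}\{v_0,\dots,v_k\},\qquad \mathcal Y=\operatorname{conv}\Big(\big(\epsilon\bar x+(1-\epsilon)\mathcal W\big)\cup\{a_0,\dots,a_k\}\Big).$$

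Each $a_j$ is the state of an admissible equilibrium, so it can be steered to itself. From $\epsilon\bar x+(1-\epsilon)v_j$, keep the weight $\epsilon^2$ at $\bar x$, steer the weight $\epsilon(1-\epsilon)$ from $\bar x$ to $w$, and let the rest follow $x_j$. At a large time $T$, the state is

$$(1-\epsilon)a_j+\epsilon\Big[\epsilon\bar x+(1-\epsilon)\Big(w+\frac{x_j(T)-a_j}{\epsilon}\Big)\Big].$$

The point $w$ is interior to $\mathcal W$ in $\bar x+\mathcal V$, and $x_j(T)-a_j\in\mathcal V$ tends to zero. Hence this state lies in $\mathcal Y$ for large $T$. Lemma 1(iii) completes the proof. ∎

Compactness alone does not combine the orbits, because a polytope containing one orbit need not contain the nearby ones. The next lemma handles this by induction on tangent cones.

**Lemma 5:** Let $G$ be connected. Let $\mathfrak Y\subseteq\mathfrak X$ be closed under $\operatorname{Pre}$, and let any two members lie in a third. If $\Pi Gr$ lies in a member of $\mathfrak Y$ for each $r\in\mathcal R$, then $\Pi\mathcal R$ lies in a member of $\mathfrak Y$.

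*Proof:* We prove a statement about cones. Let $G$ act linearly on a finite-dimensional space, and let

$$\mathcal K=\{v\mid f_i(gv)\ge0\ \text{ for all } g\in G,\ i=1,\dots,k\},$$

where the $f_i$ are linear. Suppose that a family of polyhedral cones has three properties:

(a) any two members lie in a third;

(b) for each member $\mathcal P$, the set $\{v\in\mathcal K\mid Sv\in\mathcal P\}$ lies in a member;

(c) each orbit $Gv\subseteq\mathcal K$ lies in a member.

We claim that $\mathcal K$ lies in a member, and we use induction on $k$. The subspace $\mathcal L=\mathcal K\cap(-\mathcal K)$ is a finitely generated cone, so it lies in a member by (a) and (c). This settles $k=0$.

Let $v\in\mathcal K\setminus\mathcal L$, and let $\bar v$ be the barycenter of $Gv$. By (F1), $f_i(\bar v)>0$ for some $i$. The cone $\mathcal K+\mathbb R\bar v$ is defined by the $f_i$ with $f_i(\bar v)=0$ alone, since adding a large multiple of $\bar v$ enforces the other inequalities. It is therefore defined by fewer than $k$ functions.

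The cones $\mathcal P+\mathbb R\bar v$ satisfy (a) and (c) for $\mathcal K+\mathbb R\bar v$. To check (b), enlarge $\mathcal P$ so that it contains $\bar v$. If $y\in\mathcal K+\mathbb R\bar v$ and $Sy\in\mathcal P+\mathbb R\bar v$, then $y+\tau\bar v\in\mathcal K$ and $S(y+\tau\bar v)\in\mathcal P$ for large $\tau$. Thus (b) is inherited from the original family.

By the induction hypothesis, (a), and (c), some member $\mathcal P=\{y\mid p_j(y)\ge0 \text{ for all } j\}$ satisfies

$$\mathcal K\subseteq\mathcal P+\mathbb R\bar v,\qquad Gv\subseteq\mathcal P .$$

If $p_j(\bar v)=0$, the first inclusion gives $p_j\ge0$ on all of $\mathcal K$. The remaining $p_j$ are nonnegative and not identically zero on $Gv$. By (F2) and (F3), they are all positive at some $S^tv$. Hence $S^ty\in\mathcal P$ for all $y\in\mathcal K$ near $v$. Applying (b) $t$ times gives a member that contains a neighborhood of $v$ in $\mathcal K$.

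Finitely many such neighborhoods cover the unit vectors of $\mathcal K\cap\mathcal L^\perp$. Since $\mathcal K=\mathcal L+(\mathcal K\cap\mathcal L^\perp)$, property (a) proves the claim.

Now let $g(r,\tau)=(gr,\tau)$, and take

$$\mathcal K=\{(r,\tau)\mid\tau\ge0,\ HMgr\le\tau\mathbf 1\ \text{ for all } g\in G\}.$$

For the family, take the cones $\{(r,\tau)\mid\tau\ge0,\ \Pi r\in\tau\mathcal X\}$ with $\mathcal X\in\mathfrak Y$. By (A3), the points of $\mathcal K$ with $\tau=0$ have $Mr=0$, so they lie in every member. The hypotheses on $\mathfrak Y$ give (a)–(c). The claim at $\tau=1$ is the assertion of the lemma. ∎

We can now prove the main result.

**Theorem 3:** Under (A1)–(A5), the following are equivalent:

(i) a lossless polyhedral controller exists;

(ii) some polytope satisfies (A6);

(iii) every admissible reference is stoppable.

When they hold, $\mathbb{QP}_1$ is such a controller and has all the properties in Theorem 1.

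*Proof:* (i) ⇒ (ii). Let $\mathcal X$ be the closure of the projection of $\mathcal D$. It is control invariant, since $\mathcal Z$ is compact. For $r\in\mathcal R$, we have $S^tr\to r$ along a subsequence, so $\tilde x(t)\to0$ gives $\Pi r\in\mathcal X$. Add $\Omega$ by Lemma 1(i).

(ii) ⇒ (i). Apply Theorem 1 with $\mathcal D=\{(x,r,\underline b,\nu)\mid x\in\mathcal X,\ 0<\underline b\le\mu(x),\ \nu>0\}$.

(ii) ⇒ (iii). For each vertex of $\mathcal X$, choose $z_j\in\mathcal Z$ such that $Ez_j$ is this vertex and $Fz_j\in\mathcal X$. Then $Fz_j=\sum_iP_{ij}Ez_i$ for a column-stochastic matrix $P$. Write $\Pi r=\sum_j\theta_jEz_j$ with a probability vector $\theta$. The trajectory $z(t)=\sum_j(P^t\theta)_jz_j$ is admissible. It is asymptotically periodic, because $P^{kt}$ converges as $t\to\infty$ for some $k\ge1$.

(iii) ⇒ (ii). Lift so that $G$ is connected, and fix $r\in\mathcal R$. In the further lifting of Lemma 3, $\mathcal C$ contains a neighborhood of some $\phi_0\in\mathcal O$. By (F2), it then contains $\mathcal O$.

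Choose a simplex in the relative interior of $\mathcal C$ that is a neighborhood of $\phi_0$ in $\operatorname{aff}\mathcal O$. Each vertex has the form $\epsilon\alpha+(1-\epsilon)y$ with $y\in\mathcal C$ and $0<\epsilon<1$. By Lemmas 4 and 1(i), one control invariant polytope contains the image of the simplex under $\Pi$. By (F2) and Lemma 1(ii), another contains $\Pi\mathcal O$.

Undo the further lifting by Lemma 1(iii). Since $r$ was arbitrary, Lemma 5 with $\mathfrak Y=\mathfrak X$ gives a control invariant polytope containing $\Pi\mathcal R$. Finally, undo the first lifting and add $\Omega$. ∎

### B. Periodic and Non-Periodic Modes

Periodic references are trivially stoppable. For the others, we need a time window in which all constraints that are inactive at $M\alpha$ have slack. Its existence follows from the counting argument of Szemerédi's cube lemma [20].

**Lemma 6:** Let $\lambda_1,\dots,\lambda_l$ have modulus one, where $l\ge1$. Consider at most $L$ sequences of the form $\psi(t)=1+\sum_jc_j\lambda_j^t$, and put

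$$W=(4L)^{2^{l-1}},\qquad \Delta=\min\{|1-\lambda_j^k|\ \mid\ 1\le j\le l,\ 1\le k<W\}. \tag{14}$$

At some $t\in\{0,\dots,W-1\}$, all the sequences have modulus at least $(\Delta/2)^l$.

*Proof:* Otherwise, one sequence $\psi$ has smaller modulus on a set $\mathcal T_0$ of at least $W/L$ of these times. If $|\mathcal T_{j-1}|\ge2$, then some $k_j\in\{1,\dots,W-1\}$ is the difference of at least $|\mathcal T_{j-1}|^2/(4W)$ pairs in $\mathcal T_{j-1}$. Put $\mathcal T_j=\mathcal T_{j-1}\cap(\mathcal T_{j-1}-k_j)$.

By induction, $|\mathcal T_j|\ge4W(4L)^{-2^j}$, which is at least $4$ for $j<l$. Hence some $t$ belongs to $\mathcal T_l$. Adding any subset of $k_1,\dots,k_l$ to $t$ gives a time in $\mathcal T_0$. With $\sigma$ the forward shift,

$$\Big[\prod_{j=1}^l(\sigma^{k_j}-\lambda_j^{k_j})\,\psi\Big](t)=\prod_{j=1}^l(1-\lambda_j^{k_j}).$$

The left side is a sum of $2^l$ terms, each of modulus below $(\Delta/2)^l$. The right side has modulus at least $\Delta^l$, a contradiction. ∎

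**Lemma 7:** Let $S\ne I$, let $r\in\mathcal R$, and let $\bar z$ be an admissible equilibrium. Suppose that there are $T\ge1$ and $\kappa\ge1$ such that, from each $\Pi\phi$ with $\phi\in\mathcal O$, some trajectory $d$ satisfies

$$d(t)=\bar z\ \ (t\ge T),\qquad s_i(d(t))\ge(1-\kappa)s_i(M\alpha)\ \ \text{for all } i,t. \tag{15}$$

Define $W$ and $\Delta$ by (14), using $L=hT$ and the $l$ distinct eigenvalues of $S$ other than $1$. Put $\epsilon=(\Delta/2)^l/\kappa$. Then each $\Pi\phi$ can be steered in $W+T$ steps to $(1-\epsilon)\Pi S^{W+T}\phi+\epsilon E\bar z$.

*Proof:* Apply Lemma 6 to the nonnegative sequences $t\mapsto s_i(MS^{t+j}\phi)/s_i(M\alpha)$, for $0\le j<T$ and all $i$ with $s_i(M\alpha)>0$. Follow the reference until the time $t$ given by that lemma. Then use $(1-\epsilon)MS^{t+j}\phi+\epsilon d(j)$, where $d$ starts at $\Pi S^t\phi$.

For $j<T$, slack $i$ is at least

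$$\big[(1-\epsilon)\epsilon\kappa+\epsilon(1-\kappa)\big]s_i(M\alpha)=\epsilon(1-\epsilon\kappa)s_i(M\alpha)\ge0.$$

For $j\ge T$, the trajectory is a convex combination of admissible ones. ∎

By (A2) and (A3), there is $\kappa_0\ge1$ such that every state in $E\mathcal Z$ is brought to the origin in $n$ steps by a trajectory in $\kappa_0\mathcal Z$. The next lemma is a quantitative form of the classical convergence of the sets $\mathcal X_N$ [10], [14].

**Lemma 8:** For $r\in\mathcal R$ and $0<\epsilon\le1$, we have $(1-\epsilon)\Pi r\in\mathcal X_N$ with $N=n\lceil\kappa_0\log_2(1/\epsilon)\rceil$.

*Proof:* Let $d$ bring $\Pi r$ to the origin in $n$ steps within $\kappa_0\mathcal Z$. From $a\Pi r$, where $0\le a<1$, use $(a-\delta)MS^tr+\delta d(t)$ with $\delta=\min\{a,(1-a)/\kappa_0\}$. This trajectory lies in $(a-\delta+\delta\kappa_0)\mathcal Z\subseteq\mathcal Z$ and ends at $(a-\delta)\Pi S^nr$. Each round therefore multiplies $1-a$ by $1+1/\kappa_0\ge2^{1/\kappa_0}$, or makes $a=0$. ∎

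Let $k_0$ be the least common multiple of the orders of those eigenvalues of $S$ that are roots of unity, with $k_0=1$ if there are none. In the $k_0$-step lifting, define for each set $I$ of constraints

$$P_I(\zeta)=\begin{bmatrix}F-\zeta E\\ H_I\end{bmatrix}. \tag{16}$$

Let $\Sigma$ be the set of $\lambda$ for which some $P_I(\lambda^{k_0})$ has rank below the normal rank of $P_I$. This set is finite and depends only on $A$, $B$, $H$, and $k_0$.

**Theorem 4:** Under (A1)–(A5), the following hold.

(i) If every eigenvalue of $S$ is a root of unity or lies outside $\Sigma$, then some polytope satisfies (A6). It suffices to form $\Sigma$ from the active sets $I$ of the periodic admissible references.

(ii) (A7) can be satisfied if and only if $\Pi r$ can be steered to the origin for every periodic $r\in\mathcal R$. In particular, it can be satisfied if no eigenvalue of $S$ is a root of unity.

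(iii) Define $W$ and $\Delta$ by (14), using $L=hn$ and all $l$ distinct eigenvalues of $S$. If $\Delta>0$, then $\Pi\mathcal R\subseteq\mathcal X_N$ for

$$N=W+n+n\Big\lceil\kappa_0\log_2\kappa_0+\kappa_0\,l\log_2\frac2\Delta\Big\rceil. \tag{17}$$

*Proof:* (i) Work in the $k_0$-step lifting. By Theorem 3, it suffices to stop each $r\in\mathcal R$, and we may assume $S\ne I$. No eigenvalue other than $1$ is now a root of unity, so $\epsilon>0$ in Lemma 7.

Let $I$ be the active set at $M\alpha$, and write $r-\alpha=\sum_{\lambda\ne1}r_\lambda$ in eigenvectors of $S$. By (F1), $H_IMS^t(r-\alpha)=0$ for all $t$. Hence $P_I(\lambda)Mr_\lambda=0$.

Since $P_I(\lambda)$ has normal rank, the Smith form gives a polynomial vector $v(\zeta)=\sum_jv_j\zeta^j$ with $P_I(\zeta)v(\zeta)\equiv0$ and $v(\lambda)=Mr_\lambda$. Comparing coefficients gives

$$Fv_0=0,\qquad Fv_j=Ev_{j-1},\qquad H_Iv_j=0.$$

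Thus $v_j,v_{j-1},\dots,v_0,0,\dots$ is a complex trajectory in $\ker H_I$. Combining these with the weights $\lambda^j$ brings $\Pi r_\lambda$ to zero in finite time within $\ker H_I$.

For $\phi\in\mathcal O$, the components of $\phi-\alpha$ are unimodular multiples of the $r_\lambda$. Sum the corresponding trajectories, take the real part, and add $M\alpha$. This gives (15) with $\bar z=M\alpha$ and with $T$, $\kappa$ independent of $\phi$. Apply Lemma 7 repeatedly to the part that still follows the reference. Its weight after $j$ rounds is $(1-\epsilon)^j$, so the resulting admissible trajectory converges to $M\alpha$.

(ii) Necessity is immediate. For sufficiency, note that $\mathcal X_n$ is a neighborhood of the origin, so $\Omega\subseteq\mathcal X_N$ for large $N$. Lift so that $G$ is connected. No eigenvalue other than $1$ is then a root of unity. By Lemma 5 with $\mathfrak Y=\{\mathcal X_N\}$, it suffices to place each $\Pi\mathcal O$ in some $\mathcal X_N$. If $S=I$, this is the hypothesis.

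Otherwise, let $z^0$ steer $\Pi\alpha$ to the origin in $T_0$ steps and then stay there. For $\phi\in\mathcal O$, let $d_j$ follow $MS^t(\phi-\alpha)$ until time $T_0+jn$ and then reach zero in $n$ steps under a fixed deadbeat feedback. These trajectories are bounded uniformly in $j$ and $\phi$. Put

$$d=z^0+\frac1{j_0}\sum_{j=0}^{j_0-1}d_j .$$

Consider a constraint $i$ active at $M\alpha$. By (F1), $H_id(t)=H_iz^0(t)\le1$ for $t<T_0$. At any later time, $z^0(t)=0$ and at most one $H_id_j(t)$ is nonzero. Thus $H_id\le1$ for large $j_0$, and (15) holds with $\bar z=0$ and a suitable $\kappa$. Lemmas 7 and 8 complete the proof.

(iii) Since $\Delta>0$, the number $1$ is not an eigenvalue, so $\alpha=0$. Then (15) holds with $\bar z=0$, $T=n$, and $\kappa=\kappa_0$. Adding the times in Lemmas 7 and 8 gives (17). ∎

**Remark 2:** The constraint $y\in c\mathcal X_N$ can be written as an $N$-step prediction in $c\mathcal Z$ that ends at the origin. In case (iii), $\mathbb{QP}_1$ therefore has $O(1+\log(2/\Delta))$ variables and constraints for a fixed plant and fixed $l$. This includes periodic exosystems whose eigenvalues all have order at least $W$. For them $\Delta\ge4/k_0$, so the size is logarithmic in the period. The constant $W$ is doubly exponential in $l$, and (17) is not proposed as a tuning rule.

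**Remark 3:** The proof of Theorem 3 does not bound the complexity of $\mathcal X$. Choosing a smaller polytope is safe, however. For any $\mathcal X\in\mathfrak X$ containing $\Omega$, parts (i) and (ii) of Theorem 1 remain valid. Part (iii) then holds for each admissible reference whose steady state stays in $\mathcal X$.

## V. Examples

Both examples are verified analytically. Below, $e_1=(1,0)$.

**Example 1 (a lossless QP where the natural sets are not polytopes):** Let $A=2R(1)$ and $B=e_1$, with $|u|\le1$ and $\|x\|_\infty\le2$. Every bounded trajectory with $|u|\le1$ satisfies

$$x(t)=-\sum_{k\ge0}A^{-k-1}Bu(t+k),\qquad\text{so}\quad\|x(t)\|\le1.$$

The maximal control invariant set is thus a sum of infinitely many pairwise non-parallel segments, and it is not a polytope.

Let $S=\operatorname{diag}(R(\omega_1),\dots,R(\omega_j))$, where $\omega_1,\dots,\omega_j,\pi$ are rationally independent. Take $\Gamma r=\sum_ie_1'r_i$, solve $A\Pi+B\Gamma=\Pi S$, and set $Q^e=C\Pi$. By Kronecker's theorem,

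$$\mathcal R=\Big\{r\ \Big|\ \sum_{i=1}^j\|r_i\|\le1\Big\}.$$

The only $S$-invariant polytope is $\{0\}$. An $S$-invariant ellipsoid, as used in [1], has the form $\sum_i\|r_i\|^2/a_i^2\le1$. It lies in $\mathcal R$ only if $\sum_ia_i^2\le1$, so it limits some tone to the fraction $1/\sqrt j$ of its admissible amplitude. By Theorems 4(ii) and 2, a single $\mathbb{QP}_2$ tracks all of $\mathcal R$ exponentially.

**Example 2 (one exceptional frequency):** Let $x=(x_1,x_2)\in\mathbb R\times\mathbb R^2$ and

$$x_1(t+1)=2x_1(t)-u(t),\qquad x_2(t+1)=R(1)x_2(t)+e_1u(t),$$

with $|u|\le1$ and $\|x\|_\infty\le3$. The plant is controllable, so $C$ can be chosen to give a transfer function with a nonzero constant numerator. Then (A5) holds and Remark 1 applies. Let $S=\operatorname{diag}(1,R(\omega))$ with $0<\omega<\pi$, and let $Q^e=[1\ \ 1\ \ 0]$. We show that a lossless polyhedral controller exists if and only if $\omega\ne1$.

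If $\omega/\pi$ is rational, all references are periodic and hence stoppable. Otherwise $k_0=1$. The equilibria are $x=u\,(1,\bar x_2)$, where $\bar x_2=(I-R(1))^{-1}e_1$ has norm below $1.05$. Only an input constraint can be active at an admissible equilibrium. The relevant pencils (16) therefore lose rank only at $2$ and $e^{\pm \mathrm i}$, and Theorem 4(i) covers every $\omega\ne1$.

For $\omega=1$, consider the admissible trajectory

$$u(t)=1,\qquad x_1(t)=1,\qquad x_2(t)=\bar x_2+R(1)^te_1.$$

Its output equals $Q^eS^tr$ for some $r$. By Remark 1 and almost periodicity, the trajectory equals $MS^tr$. At $x_1=1$, any input $u<1$ gives $x_1>1$, after which $x_1-1$ at least doubles at each step. Hence this is the only admissible trajectory from $\Pi r$, and it is not asymptotically periodic. By Theorem 3, no polyhedral controller is lossless, whatever its horizon, cost, or memory.

## VI. Conclusion

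The lack of finite determination found in [1] does not by itself force a loss of admissible references. For controllable plants with bounded polytopic constraints and a fixed solution of the regulator equations, the only obstruction to a lossless polyhedral controller is an admissible oscillation that can never be stopped. When there is none, one QP of fixed size tracks all admissible references exponentially and stays feasible under arbitrary switches. For a given plant and a given period of the periodic modes, the obstruction is confined to finitely many frequencies.

Two questions are left open. One is the smallest size of the required polytope. The other concerns over-actuated plants, where steady states that are nonlinear in $r$ may allow references outside $\mathcal R$.
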